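\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}
\def\cY{\mathcal{Y}}\def\cA{\mathcal{A}}\def\cT{\mathcal{T}}
\def\cC{\mathcal{C}}\def\cG{\mathcal{G}}
\def\dstr{d_{\mathrm{str}}}\def\dcvx{d_{\mathrm{cvx}}}
\newcommand{\DP}[2]{\langle #1,#2\rangle}

\title{Calibrated Learning with Cascades of Fenchel-Young Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured prediction needs surrogate losses that are consistent and use far fewer scores than there are labels. We determine when such a loss exists among convex losses with unique minimizers. For every finite target loss, the least dimension of an exactly calibrated surrogate of this kind is governed, up to a polynomial and logarithmic factors, by two geometric quantities. One is the length of the longest chain of ties between optimal outputs. The other is the dimension needed to separate these ties by halfspaces. The upper bound is attained by cascades of Fenchel-Young losses, in which earlier scores select the targets of later ones. Cascades can be exponentially smaller than any single calibrated Fenchel-Young loss. The lower bound shows that strict convexity can be very costly: ordinal regression on $n$ labels needs $n-1$ scores with it and one score without it. After arbitrarily little label smoothing, outside finitely many smoothing levels, the same two quantities govern the convex calibration dimension itself.
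\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{fy} showed that many losses come from one construction. Given a regularizer $\Omega$ and an embedding $\varphi(y)\in\RR^d$ of the labels, the Fenchel-Young loss is
\begin{equation}\label{eq:fy}
L_\Omega(\theta;\varphi(y))=\Omega^*(\theta)+\Omega(\varphi(y))-\DP{\theta}{\varphi(y)}.
\end{equation}
Its use in structured prediction rests on $d$ being much smaller than the number of labels. Those authors leave aside consistency for a given target loss. They also give a way to turn an arbitrary loss into a Fenchel-Young loss, but it uses one score per label. Two questions follow. Which target losses have a consistent surrogate of small dimension? When one exists, can it be built from Fenchel-Young losses?

The least dimension of a calibrated convex surrogate is the convex calibration dimension of \citet{ra}. The rank of the target loss bounds it from above, and local arguments bound it from below \citep{ra,ffw}. These bounds can be very far apart. For strongly convex differentiable surrogates, \citet{khurana} gave a criterion for calibration and proposed using it to study the dimension.

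\paragraph{This paper.}
We answer both questions for \textbf{strict} surrogates, meaning convex losses whose expectation always has exactly one minimizer. We attach to each target loss a \textbf{height} $h$ and a \textbf{splitting dimension} $\sigma$. With $\cA$ the set of outputs, the least dimension $\dstr$ of a calibrated strict surrogate satisfies
\[
\max\{h,\sigma\}\le\dstr\le\mathrm{poly}(h,\sigma,\log|\cA|).
\]
Calibration here is exact. It holds at every label distribution, including sparse ones, with no error floor and no noise condition. The upper bound does not involve the number of labels.

\paragraph{Notation.}
The simplex over the finite label set $\cY$ is $\triangle$, and $\EE_pf=\sum_yp_yf(y)$. For a smooth map $\Phi(\theta;y)$, we write $\|\Phi\|_r$ for the supremum, over $\theta$ and $y$, of the Euclidean operator norms of its $\theta$-derivatives of orders $0,\dots,r$. Smooth means infinitely differentiable. The letter $C$ alone denotes an absolute constant.

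\paragraph{Table of contents.}
\S\ref{sec:cal} Calibrated surrogates;
\S\ref{sec:casc} Fenchel-Young cascades;
\S\ref{sec:dim} Dimension of calibrated surrogates;
\S\ref{sec:constr} Constructing calibrated cascades;
\S\ref{sec:rel} Related work.
Proofs are in Appendix~\ref{app}.

\section{Calibrated surrogates}\label{sec:cal}

In this section, we fix the setting (\S\ref{sec:def}) and reduce calibration to a statement about ties (\S\ref{sec:prop}).

\subsection{Definitions}\label{sec:def}

A target loss $\ell$ assigns distinct vectors $\ell_a\in\RR^\cY$ to the outputs $a$ in a finite set $\cA$. The regret of $a$ at $p\in\triangle$ is $\EE_p\ell_a-\min_b\EE_p\ell_b$, and $a$ is optimal if its regret is zero.

\begin{definition}[Calibrated and strict surrogates]
A surrogate of dimension $d$ is a map $L\colon\Theta\times\cY\to\RR_+$ that is convex in its first argument, on a convex set $\Theta\subseteq\RR^d$. The excess of $\theta$ at $p$ is $\EE_pL(\theta;\cdot)-\inf_{\theta'}\EE_pL(\theta';\cdot)$. A sequence is minimizing for $p$ if its excess at $p$ tends to zero.

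The surrogate is \textbf{calibrated} if there is a link $\pi\colon\Theta\to\cA$ such that, for every $p$ and every minimizing sequence $(\theta_j)$ for $p$, the output $\pi(\theta_j)$ is optimal for all large $j$. It is \textbf{strict} if $\Theta$ is open and each $\EE_pL$ has exactly one minimizer $\theta(p)$.
\end{definition}

We write $\dcvx(\ell)$ for the least dimension of a calibrated surrogate, and $\dstr(\ell)$ for that of a calibrated strict one. The squared loss gives $\dcvx\le\dstr\le|\cY|-1$.

\paragraph{Tie sets.}
An output is essential if it is the only optimal output at some $p$. Essential outputs correspond to the vertices of $\mathrm{conv}\{\ell_a\}+\RR_+^\cY$, so one of them is always optimal. If there is only one, all dimensions in this paper are zero, and we exclude this case in the proofs.

The \textbf{tie set} $T(p)$ is the set of essential outputs optimal at $p$. Let $\cT$ be the family of all tie sets. The cell and the closed cell of $T\in\cT$ are
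\[
\Gamma_T=\{p:T(p)=T\},\qquad C_T=\{p:T(p)\supseteq T\}.
\]
We use two immediate facts throughout. First, $T(p')\subseteq T(p)$ for all $p'$ near $p$. Second, if some distributions share an optimal output, then the optimal outputs of a mixture of them with positive weights are exactly those they all share. In particular, cells are convex and $\cT$ is closed under non-empty intersections.

\begin{definition}[Height]
The height $h(\ell)$ is the largest $h$ for which there is a chain of tie sets $T_0\supsetneq T_1\supsetneq\dots\supsetneq T_h$.
\end{definition}

\subsection{Properties}\label{sec:prop}

\begin{proposition}[Properties of tie sets]\label{prop:ties}\leavevmode
\begin{enumerate}
\item \textbf{Counting.} $|\cT|\le|\cA|^{h+1}$.
\item \textbf{Linear tests.} For each $T\in\cT$ there is a map $\psi_T\colon\cY\to\RR^{h+1}$ such that $E_T=\{p\in\triangle:\EE_p\psi_T=0\}$ contains $C_T$, and the outputs in $T$ have equal expected loss at every $p\in E_T$.
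\end{enumerate}
\end{proposition}

\begin{proposition}[Calibration and tie sets]\label{prop:cal}\leavevmode
\begin{enumerate}
\item A strict surrogate is calibrated if and only if $\theta(p)=\theta(p')$ implies $T(p)=T(p')$.
\item If a Fenchel-Young loss \eqref{eq:fy} is calibrated, then so is the squared loss with the same embedding. Its dimension is therefore at least $\dstr$.
\end{enumerate}
\end{proposition}

Both are proved in \S\ref{app:basic}. For strongly convex differentiable losses, the first part of Proposition~\ref{prop:cal} is due to \citet{khurana}. By the second part, our lower bounds also cover the logistic, CRF, sparsemax and SparseMAP losses, which are not strict.

\section{Fenchel-Young cascades}\label{sec:casc}

A Fenchel-Young loss estimates the mean of a fixed embedding. In this section, we let the embedding depend on the scores already computed.

\begin{definition}[Cascade]
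A map $\Phi\colon\RR^D\times\cY\to\RR^D$ is triangular if $\Phi_i(\theta;y)$ depends only on $\theta_1,\dots,\theta_{i-1}$ and $y$. A \textbf{cascade} is a smooth triangular map with bounded derivatives of all orders and $\|\Phi\|_2<1/10$. Its loss, on the open unit ball and with $\Omega=\frac12\|\cdot\|^2$, is
\[
L_\Phi(\theta;y)=L_\Omega\big(\theta;\Phi(\theta;y)\big)=\tfrac12\|\theta-\Phi(\theta;y)\|^2 .
\]
\end{definition}

\begin{proposition}[Properties of cascades]\label{prop:casc}
The loss $L_\Phi$ is a strict surrogate, and its Hessian lies between $0.7I$ and $1.4I$.
\end{proposition}

Indeed, the second derivative in a unit direction $u$ is
\[
\|u-D\Phi\,u\|^2-\DP{\theta-\Phi}{D^2\Phi[u,u]}\in[0.81-0.11,\;1.21+0.11].
\]
On the unit sphere the radial derivative is $\DP{\theta-D\Phi\,\theta}{\theta-\Phi}\ge0.79$. So the minimizer of any expected loss over the closed ball is unique and interior.

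\section{Dimension of calibrated surrogates}\label{sec:dim}

In this section, we state the main result (\S\ref{sec:main}), extend it to arbitrary convex surrogates (\S\ref{sec:smooth}), and give examples (\S\ref{sec:ex}).

\subsection{Strict surrogates}\label{sec:main}

The second parameter asks for a few linear statistics that always rule out a noticeable fraction of the cells.

\begin{definition}[Splitting dimension]
Let $K_T\subseteq\Gamma_T$, $T\in\cT$, be compact sets, possibly empty, and let $\nu$ be a distribution on $\cT$. A \textbf{$k$-split} is a family of functions $f_T\colon\cY\to\RR$, spanning a space of dimension at most $k$, such that:
\begin{enumerate}
\item for every $T$, with at most one exception, $\EE_pf_T>0$ for all $p\in K_T$;
\item for every $p\in\triangle$, we have $\nu\{T:\EE_pf_T\le0\}\ge1/(k+1)$.
\end{enumerate}
The splitting dimension $\sigma(\ell)$ is the least $k$ such that a $k$-split exists for all $(K_T)$ and $\nu$.
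\end{definition}

\begin{theorem}[Dimension of strict surrogates]\label{thm:main}
For every target loss,
\[
\max\{h,\sigma\}\;\le\;\dstr\;\le\;C(h+1)^{11}(\sigma+1)^{10}\log^8|\cA| ,
\]
and the upper bound is achieved by a Fenchel-Young cascade.
\end{theorem}

The lower bounds are proved in \S\ref{app:height} and \S\ref{app:split}, and the upper bound in \S\ref{sec:constr}. In particular, any calibrated strict surrogate of dimension $d$ can be replaced by a calibrated cascade of dimension $\mathrm{poly}(d,\log|\cA|)$. For outputs described by $m$ bits, a calibrated strict surrogate of dimension $\mathrm{poly}(m)$ exists if and only if $h$ and $\sigma$ are bounded by $\mathrm{poly}(m)$.

\subsection{Arbitrary convex surrogates}\label{sec:smooth}

Surrogates that are not strict can beat the lower bound, but only by exploiting the boundary of the simplex. For $t\in(0,1)$, define the label-smoothed loss
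\[
\ell^t_a(y)=(1-t)\ell_a(y)+\frac{t}{|\cY|}\sum_{y'}\ell_a(y').
\]

\begin{theorem}[Dimension of convex surrogates]\label{thm:smooth}
Let $\ell$ be any target loss.
\begin{enumerate}
\item For every $t\in(0,1)$, both $h(\ell^t)$ and $\sigma(\ell^t)$ are at most $\dcvx(\ell)$. Hence $\ell^t$ has a calibrated cascade of dimension at most $C(\dcvx(\ell)+1)^{21}\log^8|\cA|$, however small $t$ is.
\item For all but at most $|\cY|-1$ values of $t$, both inequalities of Theorem~\ref{thm:main} hold for $\ell^t$ with $\dcvx$ in place of $\dstr$.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{app:smooth}.

\subsection{Examples}\label{sec:ex}

\begin{proposition}[Three target losses]\label{prop:ex}\leavevmode
\begin{enumerate}
\item \textbf{Ordinal regression.} For $\ell_a(y)=|a-y|$ on $\{1,\dots,n\}$, we have $\dstr=h=n-1$.
\item \textbf{Abstention.} Consider the 0/1 loss on $n>1/\tau$ classes, with an option to abstain at cost $1-\tau\in(0,1)$. Then $h\le1/\tau$ and $\sigma\le C/\tau^2$, so a cascade of dimension $\mathrm{poly}(1/\tau,\log n)$ is calibrated. A single Fenchel-Young loss needs dimension $n-1$.
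\item \textbf{Small height is not enough.} There are losses with $2n$ labels and $n+1$ outputs for which $h\le4$ and $\sigma\ge n^{\Omega(1)}$.
\end{enumerate}
\end{proposition}

The proof is in \S\ref{app:ex}. Ordinal regression has $\dcvx=1$ \citep{ra}, and even has a differentiable calibrated surrogate in dimension one \citep{khurana}. The gap between $\dcvx$ and $\dstr$ is thus as large as it could be, and exceptional losses cannot be avoided in Theorem~\ref{thm:smooth}.

\section{Constructing calibrated cascades}\label{sec:constr}

In this section, we prove the upper bound of Theorem~\ref{thm:main} from three propositions, whose proofs are in \S\ref{app:nom}--\S\ref{app:glue}. Write $k=\sigma$ and $N=|\cT|$. By Proposition~\ref{prop:cal}, we need a cascade whose minimizer determines $T(p)$.

\paragraph{Nominating cells.}
We first ignore convexity. A \textbf{scheme} is a bounded continuous triangular map $\Psi$. Its \textbf{transcript} $u(p)$ is defined recursively by $u_i=\EE_p\Psi_i(u;\cdot)$, and is continuous in $p$. Repeated splitting narrows down the cell of $p$, provided that the choice of the next split can be made continuous. Fix an output $a(T)\in T$ for each tie set.

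\begin{proposition}[Nomination]\label{prop:nom}
Let $K_T\subseteq\Gamma_T$ be compact. There are relatively open sets $O_T\supseteq K_T$ in $\triangle$ and a scheme of dimension at most $C(h+1)(k+1)^{10}\log^8N$ with the following properties.
\begin{enumerate}
\item The transcript $u(p)$ determines a set of \emph{nominated} tie sets. For each nominated $T$, it determines $\EE_p\psi_T$ and $\EE_p\ell_{a(T)}$.
\item If $p\in O_T$, then $T$ is nominated.
\end{enumerate}
\end{proposition}

\paragraph{Resolving one level.}
The \textbf{depth} of $T$ is the largest $j$ for which there are tie sets $T_0\supsetneq\dots\supsetneq T_j=T$. Let $F_j$ be the union of the cells of depth at most $j$, with $F_{-1}=\varnothing$. It is a union of closed cells, hence compact, and $F_h=\triangle$. If $T$ has depth $j$, then $C_T\setminus F_{j-1}=\Gamma_T$. The next result is exact, but only away from $F_{j-1}$.

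\begin{proposition}[Local resolution]\label{prop:local}
There is an integer $D_0\le C(h+1)^2(k+1)^{10}\log^8N$ with the following property. Let $0\le j\le h$, let $X\subseteq\triangle\setminus F_{j-1}$ be compact, and let $r\ge2$ and $\varepsilon>0$. Some cascade of dimension $D_0$ with $\|\Phi\|_r\le\varepsilon$ satisfies
\[
p\in X\cap F_j,\quad p'\in X,\quad\theta(p)=\theta(p')\quad\Longrightarrow\quad T(p)=T(p').
\]
\end{proposition}

\paragraph{Gluing all scales.}
Exhausting $\triangle\setminus F_{j-1}$ takes infinitely many compact sets, each with its own cascade. Two blocks of scores can hold all of them. Say that a cascade \textbf{resolves} $F$ if $\theta(p)=\theta(p')$ implies $T(p)=T(p')$ for all $p\in F$ and $p'\in\triangle$.

\begin{proposition}[Gluing]\label{prop:glue}
Let $1\le j\le h$. If a cascade of dimension $D$ resolves $F_{j-1}$, then a cascade of dimension $D+2D_0$ resolves $F_j$.
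\end{proposition}

Proposition~\ref{prop:local} with $X=\triangle$ resolves $F_0$. Gluing $h$ times gives a cascade of dimension $(2h+1)D_0$ that resolves $\triangle$ and is therefore calibrated. Since $\log N\le(h+1)\log|\cA|$, this proves the upper bound of Theorem~\ref{thm:main}.

\section{Related work}\label{sec:rel}

\subsection{Dimension of surrogate losses}

The lower bounds of \citet{ra} and \citet{ffw} use the subgradients at a single distribution; see also \citet{aa}. Recent bounds for the F1 and Jaccard losses are due to \citet{zf,zj}. Our height bound follows subgradients along a whole chain of distributions, and our splitting bound uses their variation over the entire simplex. The bound on $h(\ell^t)$ in Theorem~\ref{thm:smooth} is essentially that of \citet{ra}, and we include a short proof. \citet{cmw} obtained other topological lower bounds on the dimension of convex reductions, from the Borsuk--Ulam theorem.

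The closest work is that of \citet{khurana}, who call the condition of Proposition~\ref{prop:cal} strong indirect elicitation. Theorem~\ref{thm:main} supplies the lower bounds they ask for and matches them up to a polynomial. \citet{blondel} established consistency of projection-based Fenchel-Young losses for target losses that decompose over the embedding. For abstention at cost at most $1/2$, \citet{rta} gave a piecewise linear surrogate of logarithmic dimension.

\subsection{Tools}

Estimating a statistic chosen from earlier estimates is the idea of conditional elicitability \citep{ekt}. Splits are an abstract form of centerpoint cuts \citep{rado}. Lemma~\ref{lem:gates} combines four known devices: multiplicative weights \citep{hr}, stability under exponential noise \citep{kv}, Maurey's sampling argument \citep{pisier}, and reduction to a few shared random seeds \citep{newman}. It is inspired by replicable rounding \citep{ilps}.

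\section{Conclusion}

Height and splitting dimension determine, up to a polynomial, how many scores an exactly calibrated strict surrogate needs. Cascades of Fenchel-Young losses achieve this bound.

The result has three limits. The exponents are large, and we have not optimized them. The construction is existential and uses widely separated scales, so it gives neither an efficient algorithm nor a useful excess risk bound. Finally, we do not characterize $\dcvx$ for the exceptional losses of Theorem~\ref{thm:smooth}, which include natural ones.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Propositions~\ref{prop:ties} and~\ref{prop:cal}}\label{app:basic}

\paragraph{Counting.}
Given $T$, pick $a_0\in T$. Then repeatedly pick $a_i\in T$ outside the smallest tie set containing $a_0,\dots,a_{i-1}$. These smallest tie sets form a strictly increasing chain ending at $T$. So $T$ is determined by a sequence of $h+1$ outputs, with repetitions allowed.

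\paragraph{Linear tests.}
Let $Z\subseteq\cY$ be the union of the supports of the elements of $C_T$. By averaging, some $p\in\Gamma_T$ has support $Z$. For $w\in\RR^Z$ and small $s>0$, the normalization of $p+sw$ has tie set $\arg\min_{a\in T}\DP{\ell_a}{w}$. Thus the non-empty faces of the polytope $\mathrm{conv}\{\ell_a|_Z:a\in T\}$ give distinct tie sets, ordered in the same way, and this polytope has dimension at most $h$. Let $\psi_T$ consist of the indicator of $\cY\setminus Z$ and a basis of the span of the differences $(\ell_a-\ell_b)1_Z$, $a,b\in T$, padded with zeros. \qed

\medskip
We next record a standard limit argument, of the kind used by \citet{ra}.

\begin{lemma}\label{lem:limit}
Let $L$ be a surrogate. The function $H(p)=\inf_\theta\EE_pL(\theta;\cdot)$ is continuous. If $p_j\to p$ and the excess of $\theta_j$ at $p_j$ tends to zero, then $(\theta_j)$ is minimizing for $p$.
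\end{lemma}

\begin{proof}
As an infimum of linear functions, $H$ is upper semicontinuous. Coordinatewise, $p\le(1+o(1))p_j$. Since $L\ge0$, this gives $H(p)\le(1+o(1))H(p_j)$, so $H$ is continuous. It also gives $\EE_pL(\theta_j;\cdot)\le(1+o(1))(H(p_j)+o(1))\to H(p)$.
\end{proof}

For a strict surrogate, $\EE_pL$ exceeds its minimum by a positive amount on each small sphere around $\theta(p)$. By convexity, the minimizing sequences for $p$ are exactly those converging to $\theta(p)$. Lemma~\ref{lem:limit} then shows that $\theta(p)$ is continuous.

\paragraph{Necessity.}
Suppose that $L$ is calibrated and that $p,p'$ have the same minimizing sequences. Let $b\in T(p)$, and let $b$ be the only optimal output at $q$. It is also the only one at $p_j=(1-1/j)p+q/j$. Choose $\theta_j$ with excess at most $1/j$ at $p_j$ and $\pi(\theta_j)=b$. By Lemma~\ref{lem:limit}, this sequence is minimizing for $p$, hence for $p'$. So $b\in T(p')$, and $T(p)=T(p')$ by symmetry.

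\paragraph{Sufficiency.}
Given $\theta$, choose $q$ with $\theta(q)$ nearest to $\theta$, and let $\pi(\theta)\in T(q)$. Let $\theta_j\to\theta(p)$, with corresponding points $q_j$. Every limit point $q$ of $(q_j)$ has $\theta(q)=\theta(p)$, hence $T(q)=T(p)$. By compactness, $T(q_j)\subseteq T(p)$ for all large $j$.

\paragraph{Fenchel-Young losses.}
The excess of \eqref{eq:fy} depends on $p$ only through $\EE_p\varphi$. By the necessity argument, this mean determines $T(p)$. It is also the minimizer of the squared loss, which is calibrated by the sufficiency argument. \qed

\subsection{Proof of the height lower bound}\label{app:height}

Let $L$ be calibrated and strict, of dimension $d$. Take a chain $T_0\supsetneq\dots\supsetneq T_h$ and points $r_i\in\Gamma_{T_i}$, and put $L_i=\EE_{r_i}L$. Identify a distribution $\lambda$ on $\{0,\dots,h\}$ with $\sum_i\lambda_ir_i$. Its tie set is $T_i$, where $i$ is the largest index in its support. By Proposition~\ref{prop:cal}, $\theta(\lambda)$ determines this index.

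A \emph{pair of level $i$} is a pair $(\lambda,g)$ with $g=(g_0,\dots,g_h)$ and
\[
\mathrm{supp}\,\lambda=\{0,\dots,i\},\qquad g_l\in\partial L_l(\theta(\lambda))\ \text{ for all }l,\qquad\sum_l\lambda_lg_l=0 .
\]
By the sum rule for subdifferentials, every $\lambda$ with this support belongs to a pair. For $i<h$, every pair of level $i$ satisfies
\begin{equation}\label{eq:span}
g_{i+1}\notin\mathrm{span}(g_0,\dots,g_i).
\end{equation}
Otherwise $g_{i+1}+\sum_{l\le i}\alpha_lg_l=0$ for some $\alpha$, and adding a large multiple of $\lambda$ makes all $\alpha_l$ positive. After normalization, we get a distribution with largest index $i+1$ and minimizer $\theta(\lambda)$, which is impossible.

Let $\cG_{h-1}$ be the set of all pairs of level $h-1$. For $i<h-1$, let $\cG_i$ be the set of pairs of level $i$ in the closure of $\cG_{i+1}$. We claim that every $\lambda$ with support $\{0,\dots,i\}$ occurs in $\cG_i$. By downward induction, $\lambda$ is a limit of distributions occurring in $\cG_{i+1}$. Their minimizers converge to $\theta(\lambda)$. Subdifferentials are locally bounded and have closed graph, so a subsequence of their pairs converges to a pair of level $i$.

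We now show by upward induction that $\cG_i$ contains a pair with $g_1,\dots,g_{i+1}$ linearly independent. For $i=0$ this follows from \eqref{eq:span}. Given such a pair in $\cG_{i-1}$, a close enough pair in $\cG_i$ still has $g_1,\dots,g_i$ independent, and \eqref{eq:span} adds $g_{i+1}$. At $i=h-1$ we obtain $h$ independent vectors in $\RR^d$. \qed

\subsection{Proof of the splitting lower bound}\label{app:split}

\begin{lemma}\label{lem:approx}
Let $L$ be a surrogate of dimension $d$, and let $\alpha>0$. There are $d'\le d$, a smooth strongly convex surrogate $\widetilde L$ on $\RR^{d'}$ with minimizer $\widetilde\theta(p)$, and a map $P\colon\RR^{d'}\to\Theta$, such that $P\widetilde\theta(p)$ has $L$-excess at most $\alpha$ at every $p$.
\end{lemma}

\begin{proof}
Work in the affine hull of $\Theta$. By convexity, interior points suffice to approach each infimum. By continuity of $H$ and compactness of $\triangle$, some polytope $Q$ in the interior of $\Theta$ contains a point of excess at most $\alpha/2$ for every $p$. All $L(\cdot;y)$ are $\Lambda$-Lipschitz on $Q$ for some $\Lambda$. Let $P$ be the projection onto $Q$, and set
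\[
G(\theta;y)=\min_{\theta'\in Q}\big\{L(\theta';y)+\Lambda\|\theta-\theta'\|\big\}.
\]
This function is convex and Lipschitz, and equals $L$ on $Q$. Since $\|P\theta-\theta'\|\le\|\theta-\theta'\|$, it is at least $L(P\theta;y)$. Convolve $G$ with a narrow centered Gaussian and add a small multiple of $\|\theta\|^2$. The result $\widetilde L$ is at least $L(P\theta;y)$ everywhere, by Jensen's inequality, and at most $L+\alpha/2$ on $Q$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\widetilde L$ be a smooth strongly convex surrogate on $\RR^d$. Let $(K_T)$ be finitely many non-empty compact convex subsets of $\triangle$ with pairwise disjoint images under $\widetilde\theta$. For every distribution $\nu$ on their indices, they have a $d$-split.
\end{lemma}

\begin{proof}
Put $g_q(y)=\nabla\widetilde L(\widetilde\theta(q);y)$. Then $\EE_pg_q=0$ if and only if $\widetilde\theta(p)=\widetilde\theta(q)$. Let $v_T(q)$ be the point of least norm in $\{\EE_pg_q:p\in K_T\}$. It is continuous in $q$, and it vanishes for at most one $T$. The function $f^q_T=\DP{v_T(q)}{g_q}$ has expectation at least $\|v_T(q)\|^2$ on $K_T$. So the first condition of a split holds for every $q$.

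Suppose that the second condition fails for every $q$. Then each $q$ has a point $p$ with
\begin{equation}\label{eq:fail}
\nu\{T:\EE_pf_T^q\le0\}<1/(d+1).
\end{equation}
For fixed $p$, this condition is open in $q$. Take a finite subcover of $\triangle$, with points $p_i$, and a subordinate partition of unity $(\lambda_i)$. By Brouwer's theorem, $q=\sum_i\lambda_i(q)p_i$ for some $q$. Then $0=\EE_qg_q$ is a convex combination of vectors $\EE_{p_i}g_q$ for which \eqref{eq:fail} holds. By Carath\'eodory's theorem, $d+1$ of them suffice. Every $T$ has $\EE_{p_i}f^q_T\le0$ for one of these. So $d+1$ sets of measure less than $1/(d+1)$ cover all indices, a contradiction.
\end{proof}

Now let $L$ be calibrated and strict, of dimension $d$. Enlarge each $K_T$ to a non-empty compact convex subset of $\Gamma_T$. We claim that, for some $\alpha$, the loss of Lemma~\ref{lem:approx} maps these sets to disjoint images.

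Otherwise, take $\alpha\to0$ and pass to a subsequence. We get $T\ne T'$ and points $p_j\to p$ in $K_T$ and $p_j'\to p'$ in $K_{T'}$ such that some $\theta_j$ has vanishing excess at both $p_j$ and $p_j'$. By Lemma~\ref{lem:limit}, $\theta(p)=\lim\theta_j=\theta(p')$, contradicting Proposition~\ref{prop:cal}. Lemma~\ref{lem:split} now gives $\sigma\le d$. \qed

\subsection{Proof of Proposition~\ref{prop:nom}}\label{app:nom}

Put $\eta=1/(k+1)$. For each distribution $\nu$ on $\cT$, fix a $k$-split $c(\nu)$ of the sets $K_T$. Write the functions of a split $c$ as $f^c_T=\DP{v^c_T}{\varphi_c}$, with $\varphi_c\colon\cY\to\RR^k$. Let $T_c$ be its exceptional tie set, chosen arbitrarily if there is none. Define
\[
S_c(p)=\{T:\EE_pf^c_T\le0\},\qquad V_c(\mu)=\min_{p\in\triangle}\mu(S_c(p)).
\]
Homogeneous halfspaces in $\RR^k$ have VC dimension $k$. By the Sauer--Shelah lemma, each $c$ has at most $B=(N+1)^k$ distinct sets $S_c(p)$.

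\begin{lemma}[Continuous choice of splits]\label{lem:gates}
There are a finite family $\cC$ of splits, an integer $m\le C(k+1)^8\log^7N$, and continuous functions $\chi_{j,c}(\mu),\gamma_{j,c}(\mu)\in[0,1]$, for $j\le m$ and $c\in\cC$, such that for every distribution $\mu$ on $\cT$:
\begin{enumerate}
\item for each $j$, at most one $\gamma_{j,c}(\mu)$ is non-zero;
\item $\chi_{j,c}(\mu)>0$ implies $\gamma_{j,c}(\mu)=1$;
\item some pair $(j,c)$ has $\chi_{j,c}(\mu)=1$ and $V_c(\mu)\ge\eta/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Few splits.}
Given $\mu$, start from the uniform distribution $\nu$. If $V_{c(\nu)}(\mu)<\eta/2$, one of the sets $S$ of $c(\nu)$ has $\mu(S)<\eta/2$ and $\nu(S)\ge\eta$. Halve $\nu$ on $S$ and renormalize. This changes $\mathrm{KL}(\mu\|\nu)$ by
\[
\mu(S)\log2+\log\big(1-\nu(S)/2\big)\le-\eta/7 .
\]
The process stops within $7\log N/\eta$ steps, each with at most $B$ choices. Let $\cC$ contain $c(\nu)$ for every $\nu$ reachable in this many steps. Then $\log|\cC|\le C(k+1)^2\log^2N$, and $\max_{c\in\cC}V_c(\mu)\ge\eta/2$ for all $\mu$.

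\emph{A net.}
Put $\beta=\eta/(8\log(4|\cC|))$, $r=\beta/12$, and $K=\lceil\log(4B|\cC|)/(2r^2)\rceil$. By Hoeffding's inequality and a union bound, every $\mu$ has an empirical distribution $\widehat\mu$ on $K$ points that agrees with it to within $r$ on all sets $S_c(p)$, $c\in\cC$. Hence $|V_c(\mu)-V_c(\widehat\mu)|\le r$ for all $c\in\cC$. There are at most $N^K$ such empirical distributions, and $K\le C(k+1)^8\log^6N$.

\emph{A clear winner.}
Let $\xi_c$, $c\in\cC$, be independent exponential variables of mean $\beta$. Define the lead
\[
\Lambda_c(\mu)=V_c(\mu)+\xi_c-\max_{c'\ne c}\big(V_{c'}(\mu)+\xi_{c'}\big).
\]
For all real $x$, we have $\Pr(\xi_c>x+3r)\ge e^{-1/4}\Pr(\xi_c>x)$. Conditioning on the other variables and summing over $c$, we see that some lead at a fixed $\widehat\mu$ exceeds $3r$ with probability at least $e^{-1/4}>3/4$. Also, all $\xi_c$ are at most $\eta/8$ with probability at least $3/4$. When both events hold, the leader has $V_c(\widehat\mu)\ge3\eta/8$.

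Take $m=\lfloor K\log_2N\rfloor+1$ independent copies of the noise, with leads $\Lambda_{j,c}$. Since $N^K2^{-m}<1$, there is a realization in which every $\widehat\mu$ enjoys both events in some copy. Fix it. Every $\mu$ then has a pair $(j,c)$ with $\Lambda_{j,c}(\mu)\ge r$ and $V_c(\mu)\ge\eta/4$. Let $\gamma_{j,c}$ and $\chi_{j,c}$ be $2\Lambda_{j,c}/r$ and $2\Lambda_{j,c}/r-1$, respectively, clipped to $[0,1]$.
\end{proof}

\paragraph{The scheme.}
By compactness, there is $b>0$ such that each open set
\[
O_T=\{p:\EE_pf^c_T>b\text{ for all }c\in\cC\text{ with }T_c\ne T\}
\]
contains $K_T$. Let $\zeta\colon\RR\to[0,1]$ be continuous, equal to $1$ on $(-\infty,0]$ and to $0$ on $[b,\infty)$.

The scheme has $R=\lfloor7\log N/\eta\rfloor+1$ rounds, each with $m$ blocks of $k+h+2$ coordinates. It keeps positive weights $\omega(T)$, initially equal to $1$. In each round, let $\mu$ be the normalization of $\omega$. The target of block $j$ is
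\[
\sum_{c\in\cC}\gamma_{j,c}(\mu)\,\big(\varphi_c(y),\ \psi_{T_c}(y),\ \ell_{a(T_c)}(y)\big).
\]
Let $s_j$ denote the first $k$ coordinates of that block. At the end of the round, set
\[
\omega(T)\leftarrow\omega(T)\exp\Big(-\sum_{j,c}\chi_{j,c}(\mu)\,\zeta\big(\DP{v^c_T}{s_j}\big)\Big).
\]
The targets are bounded continuous functions of earlier coordinates. The dimension $Rm(k+h+2)$ satisfies the stated bound.

\paragraph{Analysis.}
Nominate $T_c$ whenever $\chi_{j,c}(\mu)>0$ in some round. In that case, block $j$ of the transcript equals $\EE_p(\varphi_c,\psi_{T_c},\ell_{a(T_c)})$, which proves the first property.

By part 3 of Lemma~\ref{lem:gates}, each round multiplies the total weight by at most $1-(1-1/e)\eta/4\le1-\eta/7$. After $R$ rounds the total is less than $1$, so every weight has decreased. Thus, for every $T$, some round has a pair $(j,c)$ with $\chi_{j,c}(\mu)>0$ and $\EE_pf^c_T<b$. If $p\in O_T$, this forces $T=T_c$. \qed

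\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

We first show how a cascade imitates a scheme.

\begin{lemma}\label{lem:convexify}
Let $\Psi$ be a scheme of dimension $D$ with transcript $u$. Suppose that its components $\Psi_i$, $i>D_1$, are smooth compactly supported functions of the first $D_1$ coordinates. For all $r\ge2$ and $\varepsilon>0$, there are a cascade $\Phi$ of dimension $D$ with $\|\Phi\|_r\le\varepsilon$ and scales $c_i>0$ such that, for every $p$, the vector $z_i=\theta_i(p)/c_i$ satisfies
\[
\|z-u(p)\|\le\varepsilon,\qquad z_i=\EE_p\Psi_i(z;\cdot)\quad\text{for }i>D_1 .
\]
\end{lemma}

\begin{proof}
Let $M$ bound all $|\Psi_i|$, and let $0<\delta<1/2$. For $i\le D_1$, let $\widetilde\Psi_i$ be a smooth compactly supported function of $z_1,\dots,z_{i-1}$ that is within $\delta$ of $\Psi_i$ on $[-M-1,M+1]^{i-1}$. For $i>D_1$, let $\widetilde\Psi_i=\Psi_i$. Set
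\[
\Phi_i(\theta;y)=c_i\widetilde\Psi_i(\theta_1/c_1,\dots,\theta_{i-1}/c_{i-1};y).
\]
Choose $c_1,c_2,\dots$ in turn, so small that $\|\Phi\|_r<\min\{\varepsilon,1/10\}$ and $|\partial_i\Phi_l|\le\delta c_i/(2D)$ for all $i<l$. Stationarity at $\theta=\theta(p)$ reads
\[
\theta_i-\EE_p\Phi_i=\sum_{l>i}\EE_p\big[(\theta_l-\Phi_l)\,\partial_i\Phi_l\big].
\]
The right side is at most $\delta c_i$ in absolute value, and it vanishes for $i>D_1$. By induction on $i$, we get $|z_i-\EE_p\Psi_i(z;\cdot)|\le2\delta$ and $|z_i|\le M+1$. The map $\Psi$ is triangular and uniformly continuous on this cube. A second induction therefore shows that $z\to u(p)$ as $\delta\to0$, uniformly in $p$.
\end{proof}

\paragraph{A positive gap.}
For $T$ of depth $j$, put
\[
G_T=X\cap C_T=X\cap\Gamma_T,\qquad B_T=(X\cap E_T)\setminus C_T .
\]
The set $G_T$ is compact, and we claim that $B_T$ is too. If $p'\in E_T$ is close to a point of $G_T$, then $T(p')\subseteq T$. The outputs in $T$ have equal loss at $p'$, so $p'\in C_T$. Hence $G_T$ is relatively open in $X\cap E_T$, which proves the claim. The regret of $a(T)$ is positive on $B_T$. So there is $\delta>0$ such that it is at least $\delta$ on $B_T$, for every $T$ of depth $j$.

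\paragraph{A scheme.}
We apply Proposition~\ref{prop:nom} once for each depth $i=0,\dots,h$, building open sets $U_i\supseteq F_i$ from $U_{-1}=\varnothing$. In application $i$, take $K_T=C_T\setminus U_{i-1}$ for $T$ of depth $i$, and take the other sets empty. When $i=j$, also add $G_T$ to $K_T$. These are compact subsets of the cells. Put
\[
U_i=U_{i-1}\cup\bigcup_{T\text{ of depth }i}\{p\in O_T:\ a(T)\text{ has regret less than }\delta\text{ at }p\}.
\]
Then $U_i\supseteq F_i$, and so $U_h=\triangle$. Concatenate the $h+1$ schemes, and let $u$ be the transcript.

Suppose that $p\in G_T$, $p'\in X$ and $u(p)=u(p')$. Since $T$ is nominated, $\EE_{p'}\psi_T=\EE_p\psi_T=0$. Since $p'\in U_h$, some nominated $T'$ has $a(T')$ of regret less than $\delta$ at $p'$. Moreover,
\[
\EE_{p'}\ell_{a(T)}=\EE_p\ell_{a(T)}\le\EE_p\ell_{a(T')}=\EE_{p'}\ell_{a(T')} .
\]
So $p'\notin B_T$, and therefore $p'\in G_T$. It follows that the compact sets $u(G_T)$ are pairwise disjoint, and that $u(G_T)$ is disjoint from $u(B_T)$. Decrease $\varepsilon$ so that all these distances exceed $4\varepsilon$.

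\paragraph{A cascade.}
Choose smooth functions $g_T$ with disjoint compact supports, with $g_T=1$ within distance $\varepsilon$ of $u(G_T)$. Append to the scheme a last block with target $\sum_Tg_T(z)\psi_T(y)$, where $z$ denotes the earlier coordinates. Apply Lemma~\ref{lem:convexify}.

Let $p\in G_T$ and $p'\in X$ have the same minimizer. The rescaled earlier coordinates $z$ are within $\varepsilon$ of both $u(p)$ and $u(p')$. Hence $g_T(z)=1$, and exactness of the last block gives $\EE_{p'}\psi_T=\EE_p\psi_T=0$. Also $\|u(p)-u(p')\|\le2\varepsilon$, so $p'\notin B_T$. Thus $p'\in G_T$. Padding with zero targets makes the dimension equal to a fixed $D_0$ within the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:glue}}\label{app:glue}

Let $\Phi$ resolve $F_{j-1}$, with minimizer $\theta(p)$. Put $Z=\theta(F_{j-1})$, a compact set, and $\rho(\theta)=\mathrm{dist}(\theta,Z)$.

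\paragraph{Construction.}
For $i\ge0$, let
\[
W_i=\{\theta:\|\theta\|\le1,\ 2^{-i}\le\rho(\theta)\le2^{1-i}\},\qquad
X_i=\{p:\rho(\theta(p))\ge2^{-i-1}\}.
\]
Choose a smooth function $\chi_i$, equal to $1$ on $W_i$, with compact support in $\{0.8\cdot2^{-i}<\rho<3\cdot2^{-i}\}$. Distinct indices of equal parity give disjoint supports.

Each $X_i$ is compact and disjoint from $F_{j-1}$. Let $\Phi^i$ be a cascade given by Proposition~\ref{prop:local} for $X_i$. For a number $\varepsilon>0$ fixed below, take it so small that the map $(\theta,v)\mapsto\chi_i(\theta)\Phi^i(v;y)$ has norm $\|\cdot\|_{i+2}$ at most $\varepsilon2^{-i}$. Append two blocks $v^0,v^1\in\RR^{D_0}$, with targets
\[
\Psi^e(\theta,v^e;y)=\sum_{i\equiv e\ (\mathrm{mod}\ 2)}\chi_i(\theta)\,\Phi^i(v^e;y),\qquad e\in\{0,1\}.
\]
These series converge uniformly together with all their derivatives. For small $\varepsilon$, the map $(\Phi,\Psi^0,\Psi^1)$ is therefore a cascade. Each $\theta$ lies in at most two of the supports, and $2^{-i}\le1.25\rho(\theta)$ on the support of $\chi_i$. So for $\varepsilon\le1/25$, the map $\Psi=(\Psi^0,\Psi^1)$ satisfies $\|D_\theta\Psi\|\le\rho(\theta)/10$ everywhere.

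\paragraph{The old scores barely move.}
Let $(\theta',v)$ be the new minimizer at $p$. Stationarity in the first block gives
\[
\|\nabla\EE_pL_\Phi(\theta';\cdot)\|=\big\|\EE_p[(D_\theta\Psi)^\top(v-\Psi)]\big\|\le0.11\,\rho(\theta').
\]
Strong convexity of $L_\Phi$, and then the fact that $\rho$ is $1$-Lipschitz, yield
\begin{equation}\label{eq:move}
\|\theta'-\theta(p)\|\le\rho(\theta')/2,\qquad\rho(\theta(p))\ge\rho(\theta')/2 .
\end{equation}

\paragraph{Resolution.}
Suppose that $p\in F_j$ and $p'\in\triangle$ have the same new minimizer $(\theta',v)$. If $\rho(\theta')=0$, then \eqref{eq:move} gives $\theta(p)=\theta(p')=\theta(q)$ for some $q\in F_{j-1}$. Hence $T(p)=T(q)=T(p')$.

Otherwise $\theta'\in W_i$ for some $i$, and \eqref{eq:move} gives $p,p'\in X_i$. Let $e$ be the parity of $i$, so that $\Psi^e(\theta',\cdot)=\Phi^i$. Stationarity in $v^e$ shows that $v^e$ is the minimizer of $L_{\Phi^i}$ at both $p$ and $p'$. Proposition~\ref{prop:local} gives $T(p)=T(p')$. \qed

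\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Let $L$ be calibrated for $\ell$, of dimension $d$. Write $p^t=(1-t)p+c\mathbf1$, where $c=t/|\cY|$. Then $\EE_p\ell^t_a=\EE_{p^t}\ell_a$. Let $\widetilde L_j$ be given by Lemma~\ref{lem:approx} with $\alpha=1/j$. Lemma~\ref{lem:limit} and calibration give the following fact, valid along any subsequence.
\begin{itemize}
\item[($*$)] If $q_j^+\to q^+$ and $q_j^-\to q^-$, and $q_j^+,q_j^-$ have the same $\widetilde L_j$-minimizer, then $q^+$ and $q^-$ share an $\ell$-optimal output.
\end{itemize}

\paragraph{Splitting dimension.}
Take non-empty compact convex subsets of the cells of $\ell^t$, and let $K_T$ be their images under $p\mapsto p^t$. Suppose that no $\widetilde L_j$ maps the sets $K_T$ to disjoint images. Along a subsequence, there are $T\ne T'$ and points $p_j\to p$ in $K_T$ and $p'_j\to p'$ in $K_{T'}$ with equal minimizers. Their entries are at least $c$, so
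\[
q_j^+=p_j+c(p_j-p_j'),\qquad q_j^-=p_j'+c(p_j'-p_j)
\]
are distributions. These have the same minimizer too, because the expected gradient is linear in the distribution. By ($*$), all mixtures of $q^+$ and $q^-$ with positive weights have the same optimal outputs. Both $p$ and $p'$ are such mixtures, contradicting $T\ne T'$.

So Lemma~\ref{lem:split} gives a $d$-split of the sets $K_T$. Applying label smoothing to its functions gives a $d$-split of the original sets.

\paragraph{Height.}
Take a chain $T_0\supsetneq\dots\supsetneq T_h$ for $\ell^t$. Each $T_{i+1}$ is the subset of $T_i$ minimizing a linear functional. So the span $W$ of the differences $\ell_a-\ell_b$, $a,b\in T_0$, has dimension at least $h$. All of $T_0$ is $\ell$-optimal at some $p$ with entries at least $c$.

Suppose that $h>d$. Let $g_j(y)$ be the gradient of $\widetilde L_j(\cdot;y)$ at the minimizer for $p$. There is a unit vector $w_j\in W$ with $\sum_yw_j(y)g_j(y)=0$, and we may assume that $w_j\to w$. Apply ($*$) to the normalizations of $p\pm cw_j/2$. It follows that all of $T_0$ is optimal at the normalizations of $p\pm cw/2$. So the unit vector $w\in W$ is orthogonal to $W$, a contradiction. With Theorem~\ref{thm:main}, this proves part 1.

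\paragraph{All but finitely many levels.}
Applying label smoothing to $L$ gives a calibrated surrogate for $\ell^t$. For $s<t$, the loss $\ell^t$ is a smoothing of $\ell^s$. So $\dcvx(\ell^t)$ is non-increasing in $t$, with values in $\{0,\dots,|\cY|-1\}$. Except at $|\cY|-1$ values of $t$ at most, some $s<t$ has $\dcvx(\ell^s)=\dcvx(\ell^t)$. Part 1, applied to $\ell^s$, then gives the lower bound. The upper bound follows from $\dcvx\le\dstr$. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

\paragraph{Ordinal regression.}
The uniform distribution on $\{1,i\}$ has tie set $\{1,\dots,i\}$. Hence $n-1\le h\le\dstr\le n-1$.

\paragraph{Abstention.}
An optimal class has probability at least $\tau$. A tie set thus contains at most $1/\tau$ classes, and $h\le1/\tau$.

Given $\nu$, put $B=\lceil4/\tau\rceil$ and $\gamma=1/(4B)$. Let $P$ be the set of classes $b$ with $\nu\{T:b\in T\}\ge\gamma$, so that $|P|\le4B/\tau$. In both cases below, set $f_T=1$ for the tie sets not mentioned.

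Suppose that at least half of the weight is on tie sets whose classes all lie in $P$. The squared loss that estimates $(p_b)_{b\in P}$ separates their cells. Lemma~\ref{lem:split} gives functions in dimension $|P|$ that always rule out weight at least $1/(2|P|+2)$.

Otherwise, assign each remaining tie set to one of its classes outside $P$. Each class receives weight less than $\gamma$, and the total is at least $1/2$. Greedily form $B$ disjoint groups of classes, each with assigned weight in $[\gamma,2\gamma)$. For $T$ assigned to a group $G$, take $f_T=1_G-\tau/2$, whose expectation is positive on $\Gamma_T$. At any $p$, at most $B/2$ groups have probability above $\tau/2$. So weight at least $1/8$ is ruled out. Together, the two cases give $\sigma\le C/\tau^2$.

Finally, if $\varphi$ has dimension less than $n-1$, there is $w\ne0$ with $\sum_yw_y=0$ and $\sum_yw_y\varphi(y)=0$. Choose $b$ with $w_b\ne0$. Let $p$ give mass $\tau$ to $b$ and spread the rest evenly. For small $s>0$, the distributions $p\pm sw$ have the same mean embedding but no common optimal output. So no loss \eqref{eq:fy} with this embedding is calibrated.

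\paragraph{Small height is not enough.}
The labels are $1,\dots,n$ and $n$ auxiliary labels. Let $S_1,\dots,S_n$ be independent uniform sets of $r=\lfloor n^{1/8}\rfloor$ auxiliary labels. With probability $1-O(r^6/n)$, any two of them share at most two labels. Assume this. The output $\bot$ has zero loss. The output $b\le n$ has loss $-1$ on label $b$, loss $0$ on $S_b$, and loss $1$ elsewhere.

If $p$ gives positive mass to $\{1,\dots,n\}$, an optimal $b$ carries at least half of that mass, so $|T(p)|\le3$. Otherwise, $T(p)=\{\bot\}\cup\{b:\mathrm{supp}\,p\subseteq S_b\}$. A tie set with more than three elements is determined by the intersection of its sets $S_b$. This intersection has one or two labels, and grows strictly as the tie set shrinks. A chain therefore has at most five members, and $h\le4$.

Let $\nu$ be uniform on the tie sets $\{\bot,b\}$. Let $K_{\{\bot,b\}}$ consist of the uniform distributions on triples in $S_b$. Restricted to the auxiliary labels, a $k$-split gives an $n\times n$ matrix of rank at most $k$ with two properties. Every column has at least $n/(k+1)$ non-positive entries. Every row $b$, with one possible exception, has at most two non-positive entries in $S_b$.

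By Warren's theorem \citep{warren}, $n\times n$ matrices of rank at most $k$ have at most $n^{O(kn)}$ sign patterns. Fix a pattern with the first property. At least $n/(2k+2)$ of its rows have at least $n/(2k+2)$ non-positive entries. For $1\le k\le r^{1/3}$, a Chernoff bound in each such row shows that the second property has probability $\exp(-\Omega(nr/k^2))$. A union bound gives $\sigma=\Omega((r/\log n)^{1/3})$ with probability tending to one. \qed

\begin{thebibliography}{99}\small
\bibitem[Agarwal and Agarwal(2015)]{aa}
A.~Agarwal and S.~Agarwal. On consistent surrogate risk minimization and property elicitation. \emph{COLT}, 2015.
\bibitem[Blondel(2019)]{blondel}
M.~Blondel. Structured prediction with projection oracles. \emph{NeurIPS}, 2019.
\bibitem[Blondel et~al.(2020)]{fy}
M.~Blondel, A.~F.~T. Martins, and V.~Niculae. Learning with Fenchel-Young losses. \emph{JMLR}, 21, 2020.
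\bibitem[Chornomaz et~al.(2024)]{cmw}
B.~Chornomaz, S.~Moran, and T.~Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.
\bibitem[Emmer et~al.(2015)]{ekt}
S.~Emmer, M.~Kratz, and D.~Tasche. What is the best risk measure in practice? A comparison of standard measures. \emph{Journal of Risk}, 18, 2015.
\bibitem[Finocchiaro et~al.(2021)]{ffw}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.
\bibitem[Hardt and Rothblum(2010)]{hr}
M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem[Impagliazzo et~al.(2022)]{ilps}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem[Kalai and Vempala(2005)]{kv}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{JCSS}, 71, 2005.
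\bibitem[Khurana et~al.(2025)]{khurana}
D.~Khurana, A.~Thilagar, D.~Kimpara, and R.~Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.
\bibitem[Newman(1991)]{newman}
I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39, 1991.
\bibitem[Pisier(1981)]{pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
\bibitem[Rado(1946)]{rado}
R.~Rado. A theorem on general measure. \emph{J.\ London Math.\ Soc.}, 21, 1946.
\bibitem[Ramaswamy and Agarwal(2016)]{ra}
H.~G. Ramaswamy and S.~Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{JMLR}, 17, 2016.
\bibitem[Ramaswamy et~al.(2018)]{rta}
H.~G. Ramaswamy, A.~Tewari, and S.~Agarwal. Consistent algorithms for multiclass classification with an abstain option. \emph{Electronic Journal of Statistics}, 12, 2018.
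\bibitem[Warren(1968)]{warren}
H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans.\ AMS}, 133, 1968.
\bibitem[Zhang(2026a)]{zf}
M.~Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026.
\bibitem[Zhang(2026b)]{zj}
M.~Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.
\end{thebibliography}

\end{document}
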